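# Dependence on the Weights in Viscosity Algorithms for Common Zeros of m-Accretive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity algorithms for a common zero of $r\ge2$ $m$-accretive mappings use a weighted average of resolvents. In a strictly convex reflexive space with a weakly continuous duality map, the known convergence theorems give the same limit for all positive weights. We determine what can happen without the assumption on the duality map. For prescribed step sizes, the possible sets of weights giving convergence are exactly the $F_{\sigma\delta}$ sets. All of them occur in one strictly convex space of dimension $r+1$, and in one uniformly convex, Fréchet smooth renorming of $\ell_2$. In a nonsmooth uniformly convex renorming of $\ell_2$, the position of the limit on a line can be any bounded Baire-one function of the weights. In a strictly convex plane, the positive weights for which the implicit algorithm converges form a relatively closed set. For $r=2$, every such set occurs in every nonsmooth strictly convex plane.

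## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$. For $x\in E$, put
$$\partial(x)=\{j\in E^*:\|j\|\le1,\ \langle x,j\rangle=\|x\|\},\tag{1.1}$$
so that the normalized duality mapping is $J(x)=\|x\|\partial(x)$. An operator $A$ in $E$ is *accretive* if, whenever $y\in Ax$ and $y'\in Ax'$, some $j\in\partial(x-x')$ satisfies $\langle y-y',j\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+tA$ is onto for one, and hence every, $t>0$. Its resolvent $J_A=(I+A)^{-1}$ is then nonexpansive, with fixed point set $N(A)=A^{-1}(0)$.

Let $A_1,\dots,A_r$, $r\ge2$, be $m$-accretive with $Z=\bigcap_iN(A_i)\ne\emptyset$. Let $K$ be a closed convex set containing their domains, and let $f:K\to K$ be a contraction with coefficient $\alpha<1$. We fix, once and for all, $a_0\in(0,1)$ and an arbitrary sequence satisfying
$$0<\alpha_n<1,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty.\tag{1.2}$$
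Let $\Delta=\{w\in\mathbb R^r:w_i\ge0,\ \sum_iw_i=1\}$, and let $\Delta^\circ$ consist of its points with positive coordinates. For $w\in\Delta$, set $a_i=(1-a_0)w_i$ and
$$S_w=a_0I+a_1J_{A_1}+\dots+a_rJ_{A_r}.$$
The implicit and explicit viscosity algorithms are
$$x_n=\alpha_nf(x_n)+(1-\alpha_n)S_wx_n,\tag{1.3}$$
$$z_0\in K,\qquad z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)S_wz_n.\tag{1.4}$$
We write $x_n(w)$ and $z_n(w)$ to display the weights. The *convergence set* of an algorithm is the set of $w\in\Delta$ for which it converges strongly.

For one nonexpansive mapping and constant $f$, these schemes go back to Browder [1] and Halpern [2] in Hilbert spaces, and to Reich [3] in uniformly smooth spaces. The viscosity versions are due to Moudafi [4] and Xu [5]. For averages of resolvents, Zegeye and Shahzad [6] obtained the following.

**Theorem ZS.** *Suppose that $E$ is strictly convex and reflexive, that its norm is uniformly Gâteaux differentiable, and that its nonempty bounded closed convex sets have the fixed point property for nonexpansive mappings. If $f$ is constant and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$, then $z_n(w)$ converges strongly to a point of $Z$ for every $w\in\Delta^\circ$.*

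Qing, Cho, and Qin [7] treated both algorithms.

**Theorem QCQ.** *Suppose that $E$ is strictly convex and reflexive and has a weakly continuous duality map. For every $w\in\Delta^\circ$, the sequence $x_n(w)$ converges strongly to the unique $x^*\in Z$ such that*
$$\langle x^*-f(x^*),J(p-x^*)\rangle\ge0,\qquad p\in Z.\tag{1.5}$$
*So does $z_n(w)$, provided that $\|z_n-S_wz_n\|\to0$.*

The weights do not appear in (1.5). Moreover, strict convexity alone ensures that all the mappings $S_w$, $w\in\Delta^\circ$, have the same fixed points. It is therefore natural to ask how much of Theorem QCQ survives without the assumption on the duality map. Does convergence for each operator separately imply convergence for their averages? Does convergence for almost all weights imply it for all? Is the limit at least continuous in the weights?

One restriction comes from a classical theorem of Hahn [8] and Sierpiński [9]. Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

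**Theorem HS.** *A subset of $\mathbb R$ is the set of convergence of a sequence of continuous real functions if and only if it is an $F_{\sigma\delta}$ set.*

In this paper, we show that there is no other restriction on the convergence sets of (1.3) and (1.4). This holds in a strictly convex space of dimension $r+1$, and also in a uniformly convex space with a Fréchet differentiable norm (Theorem 3.2). In a third, nonsmooth, uniformly convex space, the limit can be any bounded Baire-one function of $w$ with values in a line (Theorem 3.3). All three norms are arbitrarily close to Hilbert norms. The operators are single-valued, Lipschitz, and everywhere defined, and they share the same zero set. They depend on $a_0$ and $\{\alpha_n\}$, but the spaces do not.

We also prove that, for positive weights, the implicit algorithm cannot behave in this way in a strictly convex plane, and we determine its convergence sets there for $r=2$ (Theorem 3.4). Thus dimension three is optimal for two operators.

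Divergence caused by the geometry of the norm is known for the related quantities $T^nx/n$ and for discounted values of games; see Kohlberg and Neyman [10] and Vigeral [11]. From such examples we borrow the idea of letting an operator change slowly from one scale to the next. We also use the standard device of encoding polynomials by linear operator pencils; see, for example, [12]. The mechanism specific to our problem is that the skew parts of different resolvents can cancel at prescribed weights. We know of no earlier description of the dependence on the weights.

## 2. Preliminaries

Put $\theta=1-a_0$ and $B_i=I-J_{A_i}$. For any family $B_1,\dots,B_r$, we write $B_w=\sum_iw_iB_i$. Thus $S_w=I-\theta B_w$. The mapping
$$T_n=\alpha_nf+(1-\alpha_n)S_w$$
is a contraction with coefficient $1-(1-\alpha)\alpha_n$, and the algorithms read $x_n=T_nx_n$ and $z_{n+1}=T_nz_n$. The first is equivalent to
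$$B_wx_n=\lambda_n(f(x_n)-x_n),\qquad \lambda_n=\frac{\alpha_n}{\theta(1-\alpha_n)}.\tag{2.1}$$

We shall use the following lemmas.

**Lemma 2.1** (see [6, 13]). *If $E$ is strictly convex and $w\in\Delta^\circ$, then the fixed point set of $S_w$ is $Z$, and it is closed and convex.*

**Lemma 2.2.**

(i) *The points $x_n(w)$ and $z_n(w)$ are bounded uniformly in $n$ and $w$, and are continuous in $w$. Both convergence sets are $F_{\sigma\delta}$ sets. With $|\cdot|_1$ denoting the $\ell_1$ norm,*
$$\|x_n(w)-x_n(w')\|\le\frac{|w-w'|_1}{(1-\alpha)\lambda_n}\max_i\|B_ix_n(w)\|.\tag{2.2}$$

(ii) *If $x=x_n(w)$, $p\in Z$, and $j\in\partial(x-p)$, then*
$$0\le w_i\langle B_ix,j\rangle\le\lambda_n\langle f(x)-x,j\rangle,\qquad i=1,\dots,r.\tag{2.3}$$

(iii) *Let $E$ be strictly convex and $w,w'\in\Delta^\circ$. If $p$ and $p'$ are strong cluster points of $x_n(w)$ and $x_n(w')$, respectively, then $p,p'\in Z$. If $p\ne p'$, then $\partial(p-p')$ is not a singleton.*

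*Proof.* (i) Let $p\in Z$. Every $T_n$ preserves the intersection of $K$ with any ball about $p$ of radius at least $\|f(p)-p\|/(1-\alpha)$. This gives boundedness.

The contraction $T_n$ belonging to $w'$ moves $x_n(w)$ by at most $(1-\alpha_n)\theta|w-w'|_1\max_i\|B_ix_n(w)\|$, which gives (2.2). Continuity of $z_n$ follows by induction. The convergence set of $x_n$ is
$$\bigcap_k\bigcup_N\bigcap_{m,n\ge N}\{w:\|x_m(w)-x_n(w)\|\le1/k\},$$
and similarly for $z_n$.

(ii) We have $\langle B_ix,j\rangle=\|x-p\|-\langle J_{A_i}x-p,j\rangle\ge0$ for every $i$. Now apply $j$ to (2.1).

(iii) The first assertion follows from (2.1) and Lemma 2.1. Taking weak\* cluster points in (2.3), we find $j\in\partial(p-p')$ and $j'\in\partial(p'-p)$ with
$$\langle f(p)-p,j\rangle\ge0,\qquad\langle f(p')-p',j'\rangle\ge0.$$
If $\partial(p-p')$ is a singleton, then $j'=-j$. Adding the two inequalities gives $\|p-p'\|\le\alpha\|p-p'\|$, so $p=p'$. ∎

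**Lemma 2.3.** *Let $B:E\to E$ be a contraction for some equivalent norm. Suppose that, for all $x^1\neq x^2$, some $j\in\partial\big((I-B)x^1-(I-B)x^2\big)$ satisfies $\langle Bx^1-Bx^2,j\rangle\ge0$. Then $A=(I-B)^{-1}-I$ is a Lipschitz $m$-accretive mapping on $E$, with $J_A=I-B$ and $N(A)=B^{-1}(0)$.*

*Proof.* By the contraction principle, $I-B$ is a bijection with Lipschitz inverse. Hence $A$ is Lipschitz and $I+A$ is onto. Since $A(x-Bx)=Bx$, the hypothesis says that $A$ is accretive. ∎

Next, we define the spaces. Fix any $\kappa\in(0,1/2]$. Let $Y$ and $W$ be real Hilbert spaces, and let $D$ be a self-adjoint operator on $W$ with $0\le D\le I/2$. Hilbert norms are denoted by $|\cdot|$. For $x=(y,s)\in Y\oplus W$, set
$$|x|_b=\big(|y|^2+|s|^2-b^2\langle Ds,s\rangle\big)^{1/2},\qquad \|x\|=\max_{0\le b\le1}\big(\kappa b|y|+|x|_b\big).\tag{2.4}$$
When $D=0$, this is simply $|x|+\kappa|y|$. We use three cases.

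| Space | $Y$ | $W$ | $D$ |
|---|---|---|---|
| $E_r$ | $\mathbb R^r$ | $\mathbb R$ | $0$ |
| $E_\infty$ | $\ell_2$ | $\mathbb R$ | $0$ |
| $E_{\rm sm}$ | $\ell_2$ | $\ell_2$ | $\operatorname{diag}(2^{-m})_{m\ge1}$ |

If $x\ne0$ and $b$ attains the maximum in (2.4), the Cauchy–Schwarz inequality shows that $\partial(x)$ contains the functional
$$j_x(\eta,\sigma)=\kappa b\frac{\langle\eta,y\rangle}{|y|}+\frac{\langle\eta,y\rangle+\langle\sigma,(I-b^2D)s\rangle}{|x|_b}.\tag{2.5}$$
The first term is omitted when $y=0$.

**Lemma 2.4.** *Formula (2.4) defines a uniformly convex norm with $|x|\le\|x\|\le(1+\kappa)|x|$. The norm of $E_{\rm sm}$ is Fréchet differentiable away from zero.*

*Proof.* Each $|\cdot|_b$ is a Hilbert norm between $|\cdot|/\sqrt2$ and $|\cdot|=|\cdot|_0$. Hence (2.4) is a norm with the stated bounds.

Let $\|u_n\|=\|u_n'\|=1$ and $\|u_n+u_n'\|\to2$, and let $b_n$ be a maximizer for $u_n+u_n'$. Then
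$$|u_n|_{b_n}+|u_n'|_{b_n}-|u_n+u_n'|_{b_n}\to0.$$
Since these are uniformly equivalent Hilbert norms, $u_n'-t_nu_n\to0$ for $t_n=|u_n'|_{b_n}/|u_n|_{b_n}$. Taking norms gives $t_n\to1$. Thus $u_n-u_n'\to0$, which proves uniform convexity.

In $E_{\rm sm}$, the function maximized in (2.4) is strictly concave in $b$ if $s\ne0$, and strictly increasing if $s=0$ and $y\ne0$. Its maximizer is therefore unique, and hence continuous in $x\ne0$. The maximizer is zero when $y=0$. It follows that $x\mapsto j_x$ is a norm-continuous selection of the subdifferential away from zero. This implies Fréchet differentiability. ∎

By a *bump*, we mean a function on $\Delta$ of the form
$$\psi(w)=\frac{\gamma}{1+|w-\omega|^2/\delta^2},\qquad 0\le\gamma\le1,\quad\omega\in\Delta,\quad\delta>0.\tag{2.6}$$

**Lemma 2.5.** *For every $F_{\sigma\delta}$ set $C\subset\Delta$, there are bumps $\psi_0,\psi_1,\dots$ such that $\psi_k(w)\to0$ if and only if $w\in C$.*

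*Proof.* First let $U\subset\Delta$ be relatively open and $m\ge1$. Put $\varrho(w)=\min\{1,\operatorname{dist}(w,\Delta\setminus U)\}$. For each $l\ge0$, cover the compact set $\{2^{-l-1}\le\varrho\le2^{-l}\}$ by finitely many balls centered in it, of radius $\delta_l=4^{-l-1}/m$. Let $\mathcal F(U,m)$ be the family of bumps with $\gamma=1$ and these centers and radii. It has three properties.

- (a) At each point of $U$, some member is at least $1/2$.
- (b) Outside $U$, every member is at most $1/m$.
- (c) For each $w\in\Delta$ and $\eta>0$, only finitely many members exceed $\eta$ at $w$.

Property (a) follows from the covering. Outside $U$, a bump of level $l$ is at most $4^{-l-1}/m^2$. At $w\in U$, it is at most $4\delta_l^2/\varrho(w)^2$ for all large $l$. These bounds give (b) and (c).

Write $\Delta\setminus C=\bigcup_{q\ge1}\bigcap_{m\ge1}U_{qm}$, with $U_{qm}$ relatively open and decreasing in $m$. Enumerate, with multiplicity, the bumps $\psi/q$ with $\psi\in\mathcal F(U_{qm},m)$. Append zero functions if the list is finite.

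If $w\in\bigcap_mU_{qm}$, then infinitely many terms are at least $1/(2q)$ at $w$, by (a). Now let $w\in C$ and $\eta>0$. Only indices $q<1/\eta$ can contribute values above $\eta$. For each of them, (b) excludes all but finitely many $m$. By (c), only finitely many terms exceed $\eta$ at $w$. ∎

Call $\phi:[0,\infty)\times\Delta\to\mathbb R$ *admissible over $Y$* if
$$\phi(\tau,w)=\big\langle(I+\Omega_w(\tau))^{-1}e,\ h(\tau)\big\rangle.\tag{2.7}$$
Here $e\in Y$ is a unit vector, $h$ is a continuous path in the closed unit ball of $Y$, and $\Omega_1,\dots,\Omega_r$ are norm-continuous paths of bounded skew-adjoint operators on $Y$. The inverse in (2.7) exists and has norm at most one.

**Lemma 2.6.** *If $\Phi:[0,\infty)\times\Delta\to[-1/2,1/2]$ is continuous, then some $\phi$ admissible over $\ell_2$ satisfies $\sup_w|\phi(\tau,w)-\Phi(\tau,w)|\to0$ as $\tau\to\infty$.*

*Proof.* Let $X=\ell_2(\mathbb N_0^r)$, let $\chi_0$ be the unit vector at the zero multi-index, and let $U_i$ be the isometric shift increasing the $i$th index by one. Put
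$$\chi(w)=(I-\tfrac12U_w)^{-1}\chi_0.$$
Then $|\chi(w)|\le2$. By the Neumann series, the coordinate of $\chi(w)$ at a multi-index $\nu$ is a fixed positive multiple of $w^\nu$. Thus every polynomial has the form $\langle p,\chi(w)\rangle$ with $p\in X$.

The continuous function $\Psi=2\Phi/(1+\sqrt{1-4\Phi^2})$ satisfies $\Psi/(1+\Psi^2)=\Phi$. Apply the Weierstrass theorem at a sufficiently fine, locally finite set of times, and interpolate linearly. This gives a continuous path $p(\tau)$ in $X$ such that $P(\tau,w)=\langle p(\tau),\chi(w)\rangle$ satisfies $\sup_w|P-\Psi|\to0$.

Let $H=\mathbb R\oplus\mathbb R\oplus X$ and $H'=\mathbb R\oplus X$. Define $M_i(\tau):H\to H'$ by
$$M_i(\tau)(\xi,\eta,\zeta)=\Big(\eta-(1+\tau)\langle p(\tau),\zeta\rangle,\ \ (I-\tfrac12U_i)\zeta-\frac{\xi\chi_0}{1+\tau}\Big).$$
Each $M_w(\tau)$ is onto, and its kernel is spanned by
$$\big(1,\ P(\tau,w),\ \chi(w)/(1+\tau)\big).$$
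The quantity $\|(M_wM_w^*)^{-1}\|$ is continuous in $(\tau,w)$. Hence there is a continuous $R(\tau)>0$ such that $R^2M_w^*M_w\ge\tau I$ on $(\ker M_w)^\perp$ for every $w$. Consequently, $(I+R^2M_w^*M_w)^{-1}$ is within $1/(1+\tau)$ of the orthogonal projection onto $\ker M_w$.

On $Y=H\oplus H'\cong\ell_2$, take
$$\Omega_i(a,a')=R\,(-M_i^*a',M_ia),\qquad e=((1,0,0),0),\qquad h=((0,1,0),0).$$
The $H$-component of $(I+\Omega_w)^{-1}e$ is $(I+R^2M_w^*M_w)^{-1}(1,0,0)$. Therefore,
$$\left|\phi(\tau,w)-\frac{P}{1+P^2+|\chi(w)|^2/(1+\tau)^2}\right|\le\frac1{1+\tau},$$
and the assertion follows. ∎

## 3. Main Results

We first show that both algorithms can be made to follow any admissible function. In all our constructions, $K=E$.

**Theorem 3.1.** *Let $E=Y\oplus W$ be $E_r$, $E_\infty$, or $E_{\rm sm}$, and let $\phi$ be admissible over $Y$. There are Lipschitz $m$-accretive mappings $A_1,\dots,A_r:E\to E$, each with zero set $\{0\}\times\ker D$, a constant mapping $f$, numbers $t_n\to\infty$, and unit vectors $v_n\in W$ with the following properties. If $W=\mathbb R$, then $v_n=1$.*

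(i) *For every $z_0$, uniformly in $w\in\Delta$,*
$$x_n(w)-\big(0,\phi(t_n,w)v_n\big)\to0,\qquad z_n(w)-\big(0,\phi(t_n,w)v_n\big)\to0.$$

(ii) *For each $w$, the sequence $\phi(t_n,w)$ has the same cluster points as $\phi(\tau,w)$ has when $\tau\to\infty$.*

(iii) *For all $w$ and $z_0$, we have $\|x_n-S_wx_n\|\to0$ and $\|z_n-S_wz_n\|\to0$.*

*Proof.* Put $c=\kappa/12\le1/24$. It suffices to obtain (i) with $c\phi$ in place of $\phi$. Indeed, for $R>0$, replacing $A_i$ by $RA_i(\cdot/R)$ and multiplying the constant $f$ and the point $z_0$ by $R$ multiplies both sequences by $R$. With the notation of (2.7), we take $f\equiv(e,0)$.

*Step 1. Choice of the parameters.* Define
$$\mu(\tau)=\frac1{16}\Big(1+\max_{i,\ \tau'\le\tau}\|\Omega_i(\tau')\|\Big)^{-2},\qquad L_i(\tau)=\mu(\tau)(I+\Omega_i(\tau)).$$
The function $\mu$ is positive, continuous, and nonincreasing, and
$$\langle L_iy,y\rangle=\mu|y|^2,\qquad\|L_i\|\le\tfrac14\sqrt\mu,\qquad\mu\le\tfrac1{16}.\tag{3.1}$$

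By subdividing each interval $[m,m+1]$ finely enough, choose $0=\tau_0<\tau_1<\cdots\to\infty$ and a nonincreasing sequence $\epsilon_k\to0$ in $(0,1/20]$ such that, with $\mu_k=\mu(\tau_k)$,
$$\begin{gathered}\|L_i(\tau_{k+1})-L_i(\tau_k)\|\le\epsilon_k\mu_k,\qquad|h(\tau_{k+1})-h(\tau_k)|\le\epsilon_k,\qquad\tau_{k+1}-\tau_k\le\epsilon_k/2,\\ |\phi(\tau,w)-\phi(\tau_k,w)|\le\epsilon_k\qquad(\tau_k\le\tau\le\tau_{k+1},\ w\in\Delta).\end{gathered}\tag{3.2}$$
By (3.1), this also gives $\mu_{k+1}\ge(1-\epsilon_k)\mu_k$.

Next, choose radii $\rho_k$ and increasing integers $n_k$, starting from $\rho_0=1$. Given $\rho_k$, put $d_k=\theta\mu_{k+1}\rho_k/8$, and choose $m_k$ such that $\alpha_n\le d_k$ for $n\ge m_k$. Choose $n_k$ so that
$$n_k\ge m_k+\frac{k+1}{d_k},\qquad\sum_{n_{k-1}\le n<n_k}\alpha_n\ge1,\tag{3.3}$$
omitting the second condition when $k=0$. Then choose
$$0<\rho_{k+1}\le\min\Big\{\frac{\rho_k}2,\ \epsilon_k\min_{n\le n_k}\alpha_n\Big\}.\tag{3.4}$$

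Finally, choose a $2$-Lipschitz path $v(\tau)$ of unit vectors in $W$ such that
$$|Dv(\tau_k)|\le\rho_{k+2}\qquad(k\ge0).\tag{3.5}$$
If $W=\mathbb R$, take $v\equiv1$. Otherwise, choose distinct coordinate vectors $u_0,u_1,\dots$ with $|Du_m|\le\min\{\rho_{k+2}:\tau_k\le m+1\}$, and put
$$v(m+t)=\cos(\pi t/2)\,u_m+\sin(\pi t/2)\,u_{m+1},\qquad0\le t\le1.$$

For $n_k\le n<n_{k+1}$, set $t_n=\tau_k$ and $v_n=v(\tau_k)$; the finitely many earlier terms do not matter. Assertion (ii) follows from (3.2).

*Step 2. Definition of the operators.* Define $G_k:Y\to W$ by
$$G_ky=c\mu_k\langle y,h(\tau_k)\rangle v(\tau_k).$$
By (3.2),
$$\|G_k\|\le c\mu_k,\qquad\|G_{k+1}-G_k\|\le3c\epsilon_k\mu_k.\tag{3.6}$$
Let $\mu[\rho]$, $L_i[\rho]$, and $G[\rho]$ take the values $\mu_k$, $L_i(\tau_k)$, and $G_k$ at $\rho=\rho_k$. Extend them affinely on each $[\rho_{k+1},\rho_k]$, as constants for $\rho\ge1$, and by zero at $\rho=0$. The relations (3.1) and $\|G\|\le c\mu$ survive this interpolation. Set
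$$B_i(y,s)=\big(L_i[|y|]\,y,\ \ Ds-G[|y|]\,y\big).\tag{3.7}$$
By (3.1), the zero set of $B_i$ is $\{0\}\times\ker D$. We now verify the hypotheses of Lemma 2.3.

Suppose that $\rho_{k+1}<|y|<\rho_k$, and write $\mu=\mu[|y|]$. Since $\rho_k/(\rho_k-\rho_{k+1})\le2$, the derivative $P$ of $y\mapsto L_i[|y|]y$ differs from $L_i[|y|]$ by at most $2\epsilon_k\mu_k\le\mu/8$. Hence
$$\|P\|\le\tfrac12\sqrt\mu\le\tfrac18,\qquad\langle P\xi,\xi\rangle-|P\xi|^2\ge\tfrac12\mu|\xi|^2.$$
Likewise, the derivative of $y\mapsto G[|y|]y$ has norm at most $c\mu+6c\epsilon_k\mu_k\le2c\mu$. These bounds also hold for $|y|>1$. Both mappings are continuous, and locally Lipschitz away from zero. A segment meets each sphere in at most two points, so we may integrate the bounds along any segment.

Take distinct points $x^1=(y^1,s^1)$ and $x^2=(y^2,s^2)$, and write
$$\xi=y^1-y^2,\qquad B_ix^1-B_ix^2=\big(\ell,\ D(s^1-s^2)-g\big).$$
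Let $\bar\mu$ be the mean of $\mu[|y|]$ along the segment from $y^2$ to $y^1$. Integration and Jensen's inequality give
$$|\ell|\le\tfrac18|\xi|,\qquad\langle\ell,\xi-\ell\rangle\ge\tfrac12\bar\mu|\xi|^2,\qquad|g|\le2c\bar\mu|\xi|.$$
In particular, $B_i$ is a $3/4$-contraction for the Hilbert norm.

Put $x'=(y',s')=(I-B_i)x^1-(I-B_i)x^2\ne0$. Then $y'=\xi-\ell$ satisfies $\frac78|\xi|\le|y'|\le|\xi|$, and $s'=(I-D)(s^1-s^2)+g$. Thus
$$\langle\ell,y'\rangle\ge\tfrac12\bar\mu|y'|^2,\qquad|g|\le3c\bar\mu|y'|,\qquad B_ix^1-B_ix^2=\big(\ell,\ (I-D)^{-1}(Ds'-g)\big).$$
Let $b$ be a maximizer in (2.4) for $x'$. We have
$$(I-b^2D)(I-D)^{-1}D\ge D,\qquad\|(I-D)^{-1}\|\le2,\qquad|(I-b^2D)s'|\le|x'|_b.$$
Using (2.5) and $6c=\kappa/2$, we obtain
$$\langle B_ix^1-B_ix^2,j_{x'}\rangle\ge\frac{\kappa b\bar\mu}2|y'|+\frac{\langle Ds',s'\rangle}{|x'|_b}-\frac{\kappa\bar\mu}2|y'|.\tag{3.8}$$
If $b=1$, the right side is nonnegative. If $b<1$, the right derivative in $b$ of the expression maximized in (2.4) is nonpositive, that is,
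$$\kappa|y'|\le b\,\frac{\langle Ds',s'\rangle}{|x'|_b}.$$
The right side of (3.8) is again nonnegative. Lemma 2.3 therefore supplies mappings $A_i$ with $J_{A_i}=I-B_i$.

*Step 3. The $Y$-components.* Fix $w$, and write $T_n(y,s)=(y^+,s^+)$. By (3.1),
$$|y-\theta L_w[|y|]y|^2\le(1-\theta\mu[|y|])|y|^2,$$
and so
$$|y^+|\le\alpha_n+(1-\alpha_n)\big(1-\tfrac\theta2\mu[|y|]\big)|y|.\tag{3.9}$$
Let $n\ge m_k$. If $|y|\ge\rho_k/2$, then $\mu[|y|]\ge\mu_{k+1}$, and (3.9) gives $|y^+|\le|y|-d_k$. If $|y|<\rho_k/2$, it gives $|y^+|\le\rho_k$.

It follows that the $Y$-component of the fixed point $x_n$ has norm at most $\rho_k$ for $n\ge n_k$. The same is true of $z_n$ whenever $k+1\ge|z_0|$. Indeed, its $Y$-component always has norm at most $k+1$, by (3.9). By (3.3), it enters the ball of radius $\rho_k$ between times $m_k$ and $n_k$, and it then stays there.

*Step 4. The $W$-components.* Put $\Gamma_k=G_kL_w(\tau_k)^{-1}$. By (2.7), (3.2), and (3.6),
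$$\Gamma_ke=c\phi(\tau_k,w)v(\tau_k),\qquad\|\Gamma_k\|\le c,\qquad\|\Gamma_{k+1}-\Gamma_k\|\le\frac{4c\epsilon_k\mu_k}{\mu_{k+1}}\le\epsilon_k.\tag{3.10}$$
Define
$$q_k(y,s)=s+\Gamma_k(y-e),\qquad V_k(y,s)=|q_k(y,s)|+2\epsilon_k|y|.$$
For $x=(y,s)$, substitution of (3.7) yields
$$q_k(T_nx)=(1-\alpha_n)\Big[(I-\theta D)q_k(x)+\theta D\Gamma_k(y-e)+\theta\big(G[|y|]-\Gamma_kL_w[|y|]\big)y\Big].\tag{3.11}$$

Assume that $|y|\le\rho_k$. By (3.5), $|D\Gamma_k(y-e)|\le\rho_{k+2}$. If $|y|\ge\rho_{k+2}$, then (3.2), (3.6), and $G_k=\Gamma_kL_w(\tau_k)$ give
$$\big|\big(G[|y|]-\Gamma_kL_w[|y|]\big)y\big|\le8c\epsilon_k\mu_k|y|\le\epsilon_k\mu[|y|]\,|y|.$$
If $|y|<\rho_{k+2}$, the left side is at most $\rho_{k+2}$.

Take norms in (3.11) and add $2\epsilon_k$ times (3.9). The terms containing $\mu[|y|]$ cancel. By (3.4), $\rho_{k+2}\le\epsilon_k\alpha_n$ for $n<n_{k+1}$. Hence
$$V_k(T_nx)\le(1-\alpha_n)V_k(x)+4\epsilon_k\alpha_n\qquad(|y|\le\rho_k,\ \ n_k\le n<n_{k+1}).\tag{3.12}$$

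For the implicit algorithm, this gives $V_k(x_n)\le4\epsilon_k$ at once.

For the explicit algorithm, put $\beta_k=V_k(z_{n_k})$. By (3.10), $V_{k+1}\le V_k+2\epsilon_k$ wherever $|y|\le1$. Thus, for large $k$, Step 3, (3.3), and (3.12) imply
$$\beta_{k+1}\le\tfrac12\beta_k+6\epsilon_k,\qquad V_k(z_n)\le\beta_k+4\epsilon_k\quad(n_k\le n<n_{k+1}).$$
Therefore $\beta_k\to0$, uniformly in $w$. Since $|s-\Gamma_ke|\le V_k(y,s)+c|y|$, Step 3 and (3.10) give (i) with $c\phi$ in place of $\phi$.

Finally, along either algorithm, $y\to0$, and $Ds\to0$ by (i) and (3.5). Thus (3.7) gives (iii). ∎

We can now determine the possible convergence sets.

**Theorem 3.2.** *Let $r\ge2$ and $a_0\in(0,1)$, and let $\{\alpha_n\}$ satisfy (1.2). Let $E$ be either the $(r+1)$-dimensional strictly convex space $E_r$ or the uniformly convex, Fréchet smooth space $E_{\rm sm}$. For $C\subset\Delta$, the following are equivalent.*

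(i) *$C$ is an $F_{\sigma\delta}$ set.*

(ii) *$C$ is the convergence set of (1.3) or of (1.4) for some $r$ $m$-accretive operators with a common zero, and some contraction, in some Banach space.*

(iii) *There are Lipschitz $m$-accretive mappings $A_1,\dots,A_r:E\to E$ with the same nonempty zero set, and a constant $f$, such that $C$ is the convergence set of both (1.3) and (1.4), for every $z_0$. Moreover, $\|x_n-S_wx_n\|\to0$ and $\|z_n-S_wz_n\|\to0$ for all $w\in\Delta$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2.2. Assume (i), and take the bumps $\psi_k$ of Lemma 2.5.

Regard $\mathbb R^r$, with basis $e_1,\dots,e_r$, as a subspace of $Y$, and put $e=r^{-1/2}(1,\dots,1)$. For a bump (2.6), the vectors $d_i=(e_i-\omega)/\delta$ are orthogonal to $e$. Define skew-adjoint operators by
$$\Omega_iy=\langle y,e\rangle d_i-\langle y,d_i\rangle e.$$
Then $d_w=(w-\omega)/\delta$, $\Omega_we=d_w$, and $\Omega_wd_w=-|d_w|^2e$. Consequently,
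$$(I+\Omega_w)^{-1}e=\frac{e-d_w}{1+|d_w|^2},\qquad\big\langle(I+\Omega_w)^{-1}e,\gamma e\big\rangle=\psi(w).\tag{3.13}$$

For $\tau\in[2k,2k+1]$, use the operators belonging to $\psi_k$, and put $h(\tau)=\gamma_k\sin(\pi\tau)e$, where $\gamma_k$ is the height of $\psi_k$. On $[2k+1,2k+2]$, put $h=0$ and interpolate the operators linearly. The resulting admissible function is nonnegative, and
$$\liminf_{\tau\to\infty}\phi(\tau,w)=0,\qquad\limsup_{\tau\to\infty}\phi(\tau,w)=\limsup_{k\to\infty}\psi_k(w).$$
Apply Theorem 3.1. For $w\in C$, both sequences converge to zero. For $w\notin C$, their norms have lower limit zero and positive upper limit, so both diverge. ∎

By Lemma 2.2(iii), the implicit algorithm in a smooth strictly convex space has the same limit for all positive weights for which it converges. Without smoothness, the limit can also be prescribed. Recall that a function is *Baire-one* if it is a pointwise limit of a sequence of continuous functions.

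**Theorem 3.3.** *Let $r\ge2$ and $a_0\in(0,1)$, and let $\{\alpha_n\}$ satisfy (1.2). Let $\{\Phi_k\}$ be a uniformly bounded sequence of continuous real functions on $\Delta$. There are Lipschitz $m$-accretive mappings $A_1,\dots,A_r$ on $E_\infty$, each with zero set $\{0\}\times\mathbb R$, and a constant $f$ with the following property. For all $w$ and $z_0$, both $\{x_n(w)\}$ and $\{z_n(w)\}$ are relatively compact and have the cluster set*
$$\{0\}\times\Big[\liminf_k\Phi_k(w),\ \limsup_k\Phi_k(w)\Big].$$
*In particular, given $\Lambda:\Delta\to\mathbb R$, there is such a family with $x_n(w)\to(0,\Lambda(w))$ and $z_n(w)\to(0,\Lambda(w))$ for all $w$ if and only if $\Lambda$ is bounded and Baire-one.*

*Proof.* By the rescaling used in Theorem 3.1, we may assume that $|\Phi_k|\le1/2$. Define $\Phi(\tau,w)$ by linear interpolation of the values $\Phi(k,w)=\Phi_k(w)$. Its cluster set as $\tau\to\infty$ is the interval in the statement. Lemma 2.6 and Theorem 3.1 now give the first assertion.

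By truncation, every bounded Baire-one function is the pointwise limit of a uniformly bounded sequence of continuous functions. This proves sufficiency in the last assertion. Necessity follows from Lemma 2.2(i). ∎

Next, we show that the plane behaves differently.

**Theorem 3.4.** *Let $E$ be a strictly convex space of dimension two, let $a_0\in(0,1)$, and let $\{\alpha_n\}$ satisfy (1.2).*

(i) *Let $A_1,\dots,A_r$ be $m$-accretive with a common zero, and let $f$ be a contraction. For each compact convex $Q\subset\Delta^\circ$, there is $M$ such that*
$$\limsup_{n\to\infty}\|x_n(w)-x_n(w')\|\le M|w-w'|_1,\qquad w,w'\in Q.\tag{3.14}$$
*Hence the set of $w\in\Delta^\circ$ for which (1.3) converges is relatively closed, and the limit is locally Lipschitz on it.*

(ii) *If $E$ is smooth, this set is always $\Delta^\circ$. If $E$ is not smooth and $r=2$, every relatively closed subset of $\Delta^\circ$ occurs.*

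*Proof.* We begin with an observation. Suppose that $\|e\|=1$ and that $\partial(e)=[j_-,j_+]$ is a nondegenerate segment. The functionals $j_\pm$ are linearly independent, so there is $v$ with $\langle v,j_\pm\rangle=\pm1$. Then $\|se+yv\|\ge|s|+|y|$. For $j\in\partial(se+yv)$, it follows that
$$y\langle v,j\rangle=\|se+yv\|-s\langle e,j\rangle\ge|y|.\tag{3.15}$$

(i) By Lemma 2.2, there is $M_1$ such that
$$|\langle B_ix_n(w),j\rangle|\le M_1\lambda_n\qquad\big(w\in Q,\ p\in Z,\ j\in\partial(x_n(w)-p)\big).\tag{3.16}$$
By (2.1), Lemma 2.1, and compactness of $Q$, every limit of points $x_{n_l}(w^l)$ with $n_l\to\infty$ and $w^l\in Q$ lies in $Z$. We distinguish three cases according to the shape of the convex set $Z$.

*Case 1: $Z$ is a point, or an interval whose direction is a smooth point of the norm.* By Lemma 2.2(iii), all cluster points for all positive weights coincide. Thus (3.14) holds with $M=0$.

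*Case 2: $Z$ contains noncollinear points $p_1,p_2,p_3$.* For every $x$, two of the vectors $x-p_k$ are linearly independent. By strict convexity, any norming functionals of these two vectors are linearly independent as well. The graph of $\partial$ is closed. Hence compactness gives $c_0>0$ such that
$$\max_k|\langle\xi,j_k\rangle|\ge c_0\|\xi\|\qquad\big(\xi\in E,\ j_k\in\partial(x-p_k)\big)$$
for all $x$ in a closed ball containing the iterates. By (3.16), $\|B_ix_n(w)\|\le M_1\lambda_n/c_0$, and (2.2) gives (3.14).

*Case 3: $Z$ is a nondegenerate interval whose unit direction $e$ is not a smooth point.* Use the notation of (3.15), and choose $c_0>0$ with $\max_\pm|\langle\xi,j_\pm\rangle|\ge c_0\|\xi\|$ for all $\xi$. Fix a small $\delta>0$. Call a point *good* if its distance from every endpoint of $Z$ is at least $\delta$. We claim that, for all large $n$,
$$\max_i\|B_ix_n(w)\|\le2M_1\lambda_n/c_0\quad\text{whenever $w\in Q$ and $x_n(w)$ is good.}\tag{3.17}$$

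Otherwise, there are good points $x^l=x_{n_l}(w^l)$, with $n_l\to\infty$, that violate this bound and converge to some $p\in Z$. Since $p$ is not an endpoint, $p\pm\eta e\in Z$ for some $\eta>0$. Write $x^l=p+s_le+y_lv$. Since $x^l\notin Z$, we have $y_l\ne0$ for large $l$, and we may assume that its sign is constant.

Choose $j_l\in\partial(x^l-p+\eta e)$ and $j_l'\in\partial(x^l-p-\eta e)$. Their cluster points lie in $\partial(e)$ and $-\partial(e)$, respectively. By (3.15), the pair $(j_l,j_l')$ tends to $(j_+,-j_-)$ if $y_l>0$, and to $(j_-,-j_+)$ if $y_l<0$. Thus (3.16) gives
$$(c_0-o(1))\|B_ix^l\|\le M_1\lambda_{n_l},$$
a contradiction. This proves (3.17).

Now fix $w,w'\in Q$ and a large $n$. If $x_n(w'')$ is good for some $w''\in[w,w']$, apply (2.2) from $w''$ to both $w$ and $w'$. This gives
$$\|x_n(w)-x_n(w')\|\le\frac{2M_1}{c_0(1-\alpha)}|w-w'|_1.$$
Otherwise, the connected set $x_n([w,w'])$ lies within $\delta$ of a single endpoint of $Z$, and its diameter is at most $2\delta$. Letting $n\to\infty$ and then $\delta\to0$ proves (3.14).

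Finally, suppose that $w^l\to w\in\Delta^\circ$ and that (1.3) converges at every $w^l$. Taking $Q$ to be a neighborhood of $w$, we get
$$\limsup_{m,n\to\infty}\|x_m(w)-x_n(w)\|\le2M|w-w^l|_1\to0.$$
So (1.3) converges at $w$. The Lipschitz property of the limit is immediate from (3.14).

(ii) The smooth case follows from Lemma 2.2(iii). In the nonsmooth case, take $e$ and $v$ as in (3.15), and let $f\equiv v$. Identify $\Delta^\circ$ with $(0,1)$ through $w_2$, and let $C\subset(0,1)$ be relatively closed. Put
$$\psi(s)=\operatorname{dist}\big(s,\tfrac1{10}(C\cup\{0,1\})\big),\qquad y_n=\frac{4\lambda_n}{1+4\lambda_n}.$$
Choose a locally Lipschitz function $\sigma:(0,1]\to[0,1]$ with $|y\sigma'(y)|\le1$ almost everywhere, which takes each of the values $0$ and $1$ at infinitely many $y_n$. To obtain it, alternate these values along a subsequence with successive ratios at most $1/3$, and interpolate linearly in $\log y$.

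Write $\bar t=\min\{1,\max\{0,t\}\}$. For $i=1,2$, define
$$B_i(se+yv)=\frac y4\,v+g_i(y,s)\,e,\qquad g_i(y,s)=\frac{\bar y}{36}\big(\bar s+\sigma(\bar y)\psi(\bar s)-(i-1)\big),$$
where $g_i=0$ for $y\le0$. The function $g_i$ is $1/12$-Lipschitz in $y$. It is nondecreasing and $1/18$-Lipschitz in $s$. Thus $B_i$ is a contraction for the norm $|s|+|y|$, and its zero set is $\mathbb Re$.

For two points $x^k=s^ke+y^kv$, $k=1,2$, the difference of the values of $g_i$ has the form
$$\beta(s^1-s^2)+\gamma(y^1-y^2),\qquad0\le\beta\le\tfrac1{18},\quad|\gamma|\le\tfrac1{12}.$$
Put $x'=s'e+y'v=(I-B_i)x^1-(I-B_i)x^2$. Expressing the differences in terms of $s'$ and $y'$ gives
$$B_ix^1-B_ix^2=\beta'x'+\big(\tfrac13-\beta'\big)y'v+\gamma'y'e,$$
where
$$0\le\beta'=\frac\beta{1-\beta}\le\frac1{17},\qquad|\gamma'|=\frac{4|\gamma|}{3(1-\beta)}\le\frac2{17}.$$
By (3.15), every $j\in\partial(x')$ satisfies
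$$\langle B_ix^1-B_ix^2,j\rangle\ge\big(\tfrac13-\tfrac3{17}\big)|y'|\ge0.$$
Lemma 2.3 provides $m$-accretive mappings $A_1,A_2$ with $J_{A_i}=I-B_i$.

By (2.1), $x_n(w)=s_ne+y_nv$, where
$$9(1+4\lambda_n)s_n+\bar s_n+\sigma(y_n)\psi(\bar s_n)=w_2.\tag{3.18}$$
As a function of $s_n$, the left side increases with slope at least $9$. If $w_2\in C$, then $\psi(w_2/10)=0$, and (3.18) gives $s_n\to w_2/10$.

Conversely, suppose that $w_2\in(0,1)$ and that $s_n$ converges. The indices with $\sigma(y_n)=0$ show that its limit is $w_2/10$. Those with $\sigma(y_n)=1$ then show that $\psi(w_2/10)=0$. Hence $w_2\in C$. ∎

For two operators, we obtain negative answers to the three questions in the introduction, already in dimension three.

**Corollary 3.5.** *Fix $a_0\in(0,1)$ and step sizes satisfying (1.2). In each of $E_2$ and $E_{\rm sm}$, each of the following occurs for some constant $f$ and some pair of Lipschitz $m$-accretive mappings with the same nonempty zero set.*

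(i) *For positive weights, (1.3) and (1.4) converge exactly when $a_1/a_2$ is rational.*

(ii) *For positive weights, they converge exactly when $a_1/a_2$ is irrational.*

(iii) *They converge for each operator used alone, but for no positive weights.*

(iv) *They converge for all positive weights, but for neither operator used alone.*

*Proof.* Each of the required subsets of $\Delta$ is an $F_\sigma$ or a $G_\delta$ set. Apply Theorem 3.2. ∎

**Corollary 3.6.** *Fix $a_0\in(0,1)$ and step sizes satisfying (1.2). There are a constant $f$ and two Lipschitz $m$-accretive mappings on $E_2$, with the same zero set, for which both algorithms converge for all weights. The limit is a unit vector when $a_1=a_2$, and is zero otherwise.*

*Proof.* In (3.13), take $\omega=(1/2,1/2)$, $\gamma=1$, and $\delta=1/(1+\tau)$. The resulting admissible function tends to the indicator function of $\{\omega\}$. Apply Theorem 3.1. ∎

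*Remark 3.7.* Theorem 3.4 concerns the implicit algorithm. It also holds for the explicit one under Moudafi's condition $1/\alpha_{n+1}-1/\alpha_n\to0$, by a standard comparison (compare [4, 14]). Indeed, the contraction property of $T_{n+1}$ gives $\|x_{n+1}-x_n\|=O(|\alpha_{n+1}-\alpha_n|/\alpha_{n+1})=o(\alpha_n)$. Hence
$$\|z_{n+1}-x_{n+1}\|\le\big(1-(1-\alpha)\alpha_n\big)\|z_n-x_n\|+o(\alpha_n),$$
and so $z_n-x_n\to0$.

*Remark 3.8.* By Theorem 3.4, the dimension $r+1$ in Theorem 3.2 is the least possible among strictly convex spaces when $r=2$. We do not know the least dimension for $r\ge3$.
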